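\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Reference Ambiguity from a Single Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of separating two independent factors of variation from
image pairs that share one of them. The reference ambiguity theorem of Szab\'o,
Hu, Portenier, Zwicker and Favaro states that, if two values of the other factor
are equally likely, an autoencoder can match the data exactly and still fail
both to recover that factor and to transfer it. We give a proof of a few lines.
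It writes down a decoder, takes its inverse as the encoder, and derives both
failures from two images that receive the same feature. Separately, we compute
how often the transfer fails, and show that for finite factors the hypothesis is
necessary.
\end{abstract}

\section{Introduction}

A representation of car images is disentangled if one part of it describes the
car type and another part the viewpoint. An inexpensive way to supervise such a
representation is to provide pairs of images of the same car. These pairs tell
us which images belong together, but they never compare the viewpoint of one car
with that of another. \citet[Proposition~1]{szabo2017} turned this observation
into a theorem, and named the phenomenon the \emph{reference ambiguity}.

In this paper we give a shorter proof of their theorem, based on two
observations. First, matching the data is a condition on the decoder alone. We
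therefore start from an invertible decoder, and the encoder and the
reconstruction constraint come for free. Second, recovering the viewpoint and
transferring it both require that the viewpoint feature determine the viewpoint.
One \emph{collision}, that is, two images with different viewpoints and the same
viewpoint feature, rules out both. The whole proof is in
Section~\ref{sec:main}. Sections~\ref{sec:freq} and~\ref{sec:ties} are
complements and are not used in it.

\section{Related work}

\noindent\textbf{Measure-preserving maps.}
Composing a generator with a map that preserves the latent distribution is a
standard way to show that a model is not identifiable. It is used by
\citet{hyvarinen1999} in nonlinear independent component analysis and by
\citet{locatello2019} in unsupervised disentangling. \citet{moriakov2020} and
\citet{shrestha2024} study the same obstruction in domain translation.

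\noindent\textbf{Weak labels and counterfactuals.}
\citet{shu2020} show with a particular counterexample that pairs sharing a
factor do not guarantee disentangling. \citet{nasr2023} show that
counterfactuals are not identifiable by rotating a Gaussian noise vector on one
part of the domain of the conditioning variable. Our decoder has the same
two-case form as theirs. These two arguments use special latent distributions
and do not cover every distribution with two equally likely values.

\noindent\textbf{The reference ambiguity.}
Our starting point is \citet{szabo2017}. The theorem is theirs, and so is the
idea of relabeling the viewpoints of only some cars, which they illustrate by
mirroring the azimuth. A later version appears in \citet{szabo2018}. As we
recall it, that version retains the encoder-first argument and exchanges the two
equally likely values. We could not check its proof, so our detailed comparison
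is with the 2017 text. We claim no novelty for the exchange. Our contribution is
the shorter argument around it.

\section{Disentangling factors of variation}

We recall the setting of \citet{szabo2017}, and keep their numbering of the
properties \eqref{eq:feat}--\eqref{eq:data}.

\noindent\textbf{Data model.}
The varying factor $v\sim p_v$ and the common factor $c\sim p_c$ are
independent, with values in Borel subsets $\cV$ and $\cC$ of Euclidean spaces.
An image is
\begin{equation}
x=f(v,c),
\end{equation}
where $f$ is a measurable bijection from $\cV\times\cC$ onto the set $\cX$ of
images. We will not need $f$ to be smooth. A training pair is
$[f(v_1,c),f(v_2,c)]$, with $v_1,v_2\sim p_v$ and $c\sim p_c$ independent. As in
the original proof, $\cC$ has at least two elements, since otherwise there is
nothing to transfer between.

\noindent\textbf{The encoder.}
An encoder is a map $\Enc=[N_v,N_c]$ from $\cX$ to $\cV\times\cC$. The
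\emph{feature disentangling} properties for $v$ and for $c$ ask for bijections
$R_v$ and $R_c$ such that
\begin{equation}
R_v(N_v(f(v,c)))=v,\qquad R_c(N_c(f(v,c)))=c\qquad\text{for all }v,c.
\label{eq:feat}
\end{equation}

\noindent\textbf{The decoder.}
A decoder is a map $\Dec$ from $\cV\times\cC$ to $\cX$. It forms an
\emph{autoencoder} with $\Enc$ if
\begin{equation}
\Dec(N_v(x),N_c(x))=x\qquad\text{for all }x.
\label{eq:ae}
\end{equation}
The \emph{data disentangling} property asks that every transfer be correct:
\begin{equation}
\Dec\big(N_v(f(v_1,c_1)),N_c(f(v_2,c_2))\big)=f(v_1,c_2)
\qquad\text{for all }v_1,v_2,c_1,c_2.
\label{eq:data}
\end{equation}

\subsection{The reference ambiguity}
\label{sec:main}

\begin{definition}
A decoder \emph{reproduces the data distribution} if, for independent
$v_1,v_2\sim p_v$ and $c\sim p_c$, the pair $[\Dec(v_1,c),\Dec(v_2,c)]$ has the
law of a training pair.
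\end{definition}

Below, $p_v$ may be a mass function or a density. In either case,
$p_v(a)=p_v(b)$ implies that the points $a$ and $b$ carry the same probability,
which is zero for a density.

\begin{proposition}[\citealp{szabo2017}]
\label{prop:main}
Suppose that $p_v(a)=p_v(b)$ for some $a\neq b$. Then there is an autoencoder
that reproduces the data distribution and satisfies \eqref{eq:feat} for $c$, but
violates both \eqref{eq:feat} for $v$ and \eqref{eq:data}.
\end{proposition}

\begin{proof}
Let $s$ exchange $a$ and $b$ and fix the rest of $\cV$, so that $s$ preserves
$p_v$. Take $c'\neq c''$ and any measurable $A\subset\cC$ containing $c'$ but
not $c''$, for instance $\{c'\}$. Define
\begin{equation}
\Dec(v,c)=
\begin{cases}
f(s(v),c)&\text{if }c\in A,\\
f(v,c)&\text{if }c\notin A,
\end{cases}
\qquad\qquad \Enc=\Dec^{-1}.
\label{eq:twist}
\end{equation}
The inverse exists because $s$ and $f$ are bijections. Thus \eqref{eq:ae} holds,
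and $N_c(f(v,c))=c$. Since $[s(v_1),s(v_2)]$ has the law of $[v_1,v_2]$,
generated and training pairs have the same law for each fixed $c$, and hence
also for $c\sim p_c$.

The images $f(a,c')=\Dec(b,c')$ and $f(b,c'')=\Dec(b,c'')$ both have $N_v=b$.
Applied to these two images, \eqref{eq:feat} would give $a=R_v(b)=b$, and
\eqref{eq:data} would give $f(a,c_2)=\Dec(b,c_2)=f(b,c_2)$. Each contradicts
$a\neq b$.
\end{proof}

As an example, take three equally likely cars, each seen from $24$ equally likely
azimuths. The decoder renders the first car from the front when asked for its
rear, and vice versa. The training pairs cannot reveal this. Yet the front of the
first car and the rear of the second now have the same viewpoint feature.

\noindent\textbf{Comparison with the original proof.}
The argument of \citet{szabo2017} starts from the encoder. It invokes a
preliminary analysis of $N_c$, chooses a set of common factors of probability
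exactly $1/2$, and defines $N_v$ by a three-case map $T(v,c)$. It then obtains
the decoder implicitly from \eqref{eq:ae}, appeals to the law of $T$ and its
independence of $c$, and treats \eqref{eq:feat} and \eqref{eq:data} separately.
Formula \eqref{eq:twist} and the collision replace these steps.

They also avoid three difficulties in the 2017 text. A set of probability $1/2$
need not exist, as our three cars show. The map $T$, as printed, merges $a$ and
$b$ for each $c$, so no decoder satisfies \eqref{eq:ae} on every image. Lastly,
the inequality offered against \eqref{eq:data} reduces to
$f(a,c')\neq f(a,c'')$, which does not depend on the model.

\subsection{The frequency of failure}
\label{sec:freq}

Proposition~\ref{prop:main}, like the original statement, concerns identities
required at every point. When $p_v$ is a density, changing two values of $v$
affects only a null set of images. The same decoder fails with positive
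probability if we let $s$ reflect a conditional quantile, using the classical
transformation of \citet{rosenblatt1952}.

\begin{proposition}
\label{prop:freq}
Let $s$ be a measurable involution of $\cV$ that preserves $p_v$, and let
$A\subset\cC$ be measurable. Put $\alpha=\Pr[c\in A]$ and
$\beta=\Pr[s(v)\neq v]$. Then the autoencoder \eqref{eq:twist} reproduces the
data distribution and, for independently drawn factors,
\begin{enumerate}
\item[(i)] \eqref{eq:data} fails with probability $2\alpha(1-\alpha)\beta$;
\item[(ii)] \eqref{eq:feat} for $v$ fails with probability at least
$\min(\alpha,1-\alpha)\beta$, for every measurable $R_v$.
\end{enumerate}
If $p_v$ is a density on $\mathbb{R}^d$, then $s$ can be chosen with $\beta=1$.
\end{proposition}

\begin{proof}
The data distribution is reproduced for the same reason as before. The left side
of \eqref{eq:data} equals $f(s(v_1),c_2)$ if exactly one of $c_1,c_2$ lies in
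$A$, and $f(v_1,c_2)$ otherwise. This gives (i).

Given $c\notin A$, the probability that \eqref{eq:feat} fails for $v$ is
$\Pr[R_v(v)\neq v]$. Given $c\in A$, it is
$\Pr[R_v(s(v))\neq v]=\Pr[R_v(v)\neq s(v)]$. These two numbers sum to at least
$\beta$, which gives (ii).

For a density, write $v=(t,w)$ with $t$ the first coordinate. Let $F_w$ be the
conditional distribution function of $t$ given $w$, which is continuous, and let
$Q_w(u)=\min\{t:F_w(t)\geq u\}$ for $0<u<1$. Both are jointly measurable: $F$ by
Fubini's theorem, and $Q$ because $Q_w(u)\leq t$ is equivalent to
$u\leq F_w(t)$. Given $w$, the variable $U=F_w(t)$ is uniform and $t=Q_w(U)$
almost surely; moreover $F_w(Q_w(u))=u$. Define
\[
r(t,w)=\big(Q_w(1-F_w(t)),\,w\big),
\]
and put $r(v)=v$ on the null set where this is undefined or lies outside $\cV$.
The map $r$ replaces $U$ by $1-U$. Hence it preserves $p_v$, and almost surely
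$r(v)\neq v$ and $r(r(v))=v$. The set $\{v:r(r(v))=v\}$ is mapped into itself by
$r$. Take $s=r$ on this set and the identity elsewhere.
\end{proof}

Unless $c$ is almost surely constant, we can choose $0<\alpha<1$. Both failures
then have positive probability for every density, and also whenever two values
of $v$ have the same positive mass.

\subsection{The role of equal probabilities}
\label{sec:ties}

One may ask whether a different decoder could do without the hypothesis of
Proposition~\ref{prop:main}. For finite factors, with features in
$\cV\times\cC$, it cannot.

\begin{proposition}
\label{prop:ties}
Let $\cV$ and $\cC$ be finite, with every value having positive probability. If
$\Dec$ reproduces the data distribution, then
$\Dec(v,c)=f(s_c(v),\varphi(c))$, where $\varphi$ is a permutation of $\cC$ and
each $s_c$ is a permutation of $\cV$ that preserves $p_v$.
\end{proposition}

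\begin{proof}
Every image has positive probability, so $\Dec$ is onto, and hence bijective by
counting. Each pair $[\Dec(v_1,c),\Dec(v_2,c)]$ has positive probability, so its
two images share their common factor. Therefore
$\Dec(v,c)=f(s_c(v),\varphi(c))$ for some maps $s_c$ and $\varphi$. Bijectivity
makes $s_c$ injective and $\varphi$ surjective, so they are permutations. Now
compute, under both models, the probability of the image $x=\Dec(v,c)$ and of
the pair $[x,x]$:
\[
p_v(v)\,p_c(c)=p_v(s_c(v))\,p_c(\varphi(c)),\qquad
p_v(v)^2\,p_c(c)=p_v(s_c(v))^2\,p_c(\varphi(c)).
\]
Dividing the second equation by the first gives $p_v(v)=p_v(s_c(v))$.
\end{proof}

If the values of $p_v$ are all distinct, every $s_c$ is the identity. The
encoder, which must be $\Dec^{-1}$, is then $f(v,c)\mapsto(v,\varphi^{-1}(c))$,
and both \eqref{eq:feat} and \eqref{eq:data} hold. If $a,b$ is the only equally
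likely pair, every $s_c$ is the identity or their exchange. In that case every
decoder that proves Proposition~\ref{prop:main} has the form \eqref{eq:twist},
up to renaming the common factors.

\section{Conclusions}

We proved the reference ambiguity theorem with one explicit decoder and one
collision, and without auxiliary lemmas. The same formula gives the probability
of an incorrect transfer. For finite factors, the condition of Szab\'o et al.\
is exact: the ambiguity is possible if and only if two values of the varying
factor are equally likely.

\end{document}
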